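\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cstar}{C_{\star}}
\newcommand{\Astar}{A_{\star}}
\newcommand{\Bstar}{B_{\star}}
\newcommand{\thetastar}{\theta_{\star}}
\newcommand{\Kmat}{K_{\mathrm{mat}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
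\newcommand{\eps}{\varepsilon}

\title{\textbf{Pivots and Singularities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head sees its query and key matrices only through their product, which makes it a singular statistical model. Its effective complexity near a solution is measured by the local learning coefficient (LLC). Varadarajan, More, Das and Gupta found the exact LLC and multiplicity of a graph attention model at the balanced factorization of a low-rank teacher, by reducing the problem to the Aoyagi--Watanabe theorem on reduced-rank regression. In this work, we prove their formula directly by applying Gaussian elimination to the query matrix. In the resulting coordinates, the local partition function is bounded on both sides by a Gaussian integral times one elementary integral for each surplus column. The coefficient is the sum of the exponents of these factors, and only the middle surplus column can contribute a logarithm. No blow-ups, random matrix densities or optimization over rank strata are needed.
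\end{abstract}

\section{Introduction}

In a neural network many parameter values give the same predictions, and counting parameters overstates the complexity of the model. Singular Learning Theory (SLT) replaces the count by the local learning coefficient (LLC), the exponent with which the partition function decays near a minimum of the loss \citep{Watanabe2009,LauEtAl2025}. Exact values are known for few models, and they serve as benchmarks for sampling-based estimators. \citet[Theorem~2]{VaradarajanEtAl2026} obtained such a value for the query--key ($QK$) block of a graph transformer. They construct a gauge section, use a Schur complement to isolate a matrix product with zero target, and then quote the coefficient of this product from \citet{AoyagiWatanabe2005}, who computed it by a recursive sequence of blow-ups.

The quoted result now has other proofs. \citet{Tian2026} treats Gaussian products of any length by comparing real and complex matrices, and finds the leading constant for two factors from the Wishart density. The closest work, and the simplest complete proof we know, is the real-variable argument of \citet[Sections~3 and~4.4]{Treisman2026}. It also begins by isolating a zero-target product. It then passes to singular values through the Laguerre density and bounds the Vandermonde factor separately from above and below. The resulting integral over a cone is evaluated by a linear program and a Laplace estimate for piecewise linear functions. Treisman also reports an independent argument along similar lines, proposed for problem O70 of the MAIS list. Our goal is a proof in which one matrix decomposition and Fubini's theorem replace all of these steps.

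\paragraph{Setup}
We keep the teacher--student model of \citet{VaradarajanEtAl2026}. The encoder is frozen, the trainable matrices $A=W_Q$ and $B=W_K$ have size $d\times k$, and the teacher composite $\cstar$ has rank $r$, where $0\le r\le k\le d$. The LLC is taken at the balanced factorization of $\cstar$.

\paragraph{Our Results}
We reprove their formula for all $r,k,d$, multiplicity included (Theorem~\ref{thm:main}). It appears in the form
\begin{equation}
  2\lambda_r=r(2d-r)+\sum_{i=r+1}^{k}\min\{d-r,\ d+k+1-2i\},
  \label{eq:sum-of-minima}
\end{equation}
with multiplicity two exactly when one of the minima is a tie. The proof writes $A=LDU$. The Jacobian of this decomposition is a monomial in the pivots (Lemma~\ref{lem:jacobian}), and pivoting keeps $L$ and $U$ bounded (Lemma~\ref{lem:cover}). The same coordinates split the loss into terms in disjoint variables, whatever the rank of the teacher (Proposition~\ref{prop:normal-form}).

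Complete pivoting \citep{Wilkinson1961} and the Jacobian of the triangular decomposition \citep[see][]{EdelmanRao2005} are classical, and we prove what we use of them. Elimination on a chosen entry also drives the blow-ups of \citet{AoyagiWatanabe2005}. The numbers $d+k+1-2i$ and the row-by-row integration of the second factor occur in \citet{Treisman2026}. Our contribution is the observation that the pivots can be left \emph{unordered}. A small cube in the elimination coordinates gives the lower bound, a large cube gives the upper bound, and on any cube the comparison integral is a product.

\subsection{Notation}

\begin{center}
\begin{tabularx}{\textwidth}{@{}p{0.24\textwidth}X@{}}
\toprule
Symbol & Meaning\\
\midrule
$\theta=(A,B)$ & Query and key matrices, each in $\R^{d\times k}$.\\
$C=AB^{\T}$ & Their composite. The teacher value $\cstar$ has rank $r$.\\
$a$, $s$ & The differences $d-r$ and $k-r$.\\
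$t_1,\dots,t_k$ & Pivots of $A$.\\
$p_i$ & The positive integer $d+k+1-2i$, for $1\le i\le k$.\\
$W_b$ & The cube $[-b,b]^{2dk}$.\\
$\|\cdot\|$, $\Jac$ & Euclidean or Frobenius norm; absolute Jacobian determinant.\\
$f\asymp g$ & $cg\le f\le c'g$ for constants $c,c'>0$ (for large $\tau$, when $\tau$ is the variable).\\
\bottomrule
\end{tabularx}
\end{center}

\section{SLT context and notation}

\subsection{Loss and LLC}

\begin{definition}[LLC and multiplicity]
\label{def:llc}
Let $K\ge0$ be a loss with $K(\thetastar)=0$, and let $\varphi$ be a smooth density with $\varphi(\thetastar)>0$. For a small open neighbourhood $\mathcal N$ of $\thetastar$, put
\[
  Z_{\mathcal N}(\tau)=\int_{\mathcal N}e^{-\tau K(\theta)}\varphi(\theta)\dd\theta .
\]
We say that $K$ has LLC $\lambda$ and multiplicity $m$ at $\thetastar$ if, for every sufficiently small ball $\mathcal N$ around $\thetastar$, the ratio of $Z_{\mathcal N}(\tau)$ to $\tau^{-\lambda}(\log\tau)^{m-1}$ has a finite positive limit as $\tau\to\infty$.
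\end{definition}

For an analytic loss that is not identically zero, some such pair $(\lambda,m)$ always exists; this is the standard fact that makes the LLC well defined \citep{Watanabe2009}. An estimate $Z_{\mathcal N}(\tau)\asymp\tau^{-\lambda}(\log\tau)^{m-1}$ therefore identifies the pair. The general fact rests on resolution of singularities, so for completeness Appendix~\ref{app:limit} verifies it directly for our model.

\subsection{Attention mechanism and the learning setup}

A frozen encoder assigns a feature $h_i\in\R^d$ to each node $i$ of a graph. Node $i$ attends to a visible node $j$ with probability $p_C(j\mid i)$, the softmax of the scores $h_i^{\T}Ch_j/\sqrt k$ plus fixed biases. Averaging over inputs gives the loss
\[
  \widetilde K(C)=\E\,\KL\bigl(p_{\cstar}(\cdot\mid i)\,\big\|\,p_C(\cdot\mid i)\bigr),
  \qquad K(A,B)=\widetilde K(AB^{\T}).
\]
We need only the following part of Assumption~1 of \citet{VaradarajanEtAl2026}.

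\begin{assumption}[Identifiability of the composite]
\label{ass:id}
The function $\widetilde K$ is real analytic near $\cstar$, and its Hessian quadratic form $\mathcal Q$ at $\cstar$ is positive definite on $\R^{d\times d}$.
\end{assumption}

Multiplying $A$ and $B$ on the left by orthogonal matrices preserves Lebesgue measure and Assumption~\ref{ass:id}. We may thus work in the singular bases of the teacher. There $\cstar$ and its canonical balanced factorization $\thetastar=(\Astar,\Bstar)$ are
\begin{equation}
  \cstar=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}\in\R^{d\times d},
  \qquad
  \Astar=\Bstar=\begin{bmatrix}\Sigma^{1/2}&0\\0&0\end{bmatrix}\in\R^{d\times k},
  \label{eq:canonical}
\end{equation}
with $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ and all $\sigma_i>0$. Since $\widetilde K$ attains its minimum value $0$ at $\cstar$, Taylor's theorem gives
\begin{equation}
  \widetilde K(\cstar+\Delta)=\tfrac12\mathcal Q(\Delta)+o(\|\Delta\|^2).
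  \label{eq:taylor}
\end{equation}
Hence, near $\thetastar$,
\begin{equation}
  K(A,B)\asymp\Kmat(A,B):=\|AB^{\T}-\cstar\|^2,
  \qquad \varphi\asymp1.
  \label{eq:comparison}
\end{equation}

\section{Gaussian elimination and the rank-deficient teacher}

\subsection{Elimination coordinates}

Let $\mathcal L$ be the group of $d\times d$ unit lower triangular matrices whose off-diagonal entries vanish outside the first $k$ columns. Take $M\in\mathcal L$, a $d\times k$ diagonal matrix $D$ with diagonal $t_1,\dots,t_k$, a $k\times k$ unit upper triangular matrix $U$, and any $Y\in\R^{k\times d}$. Together these have $2dk$ free entries. Define the polynomial map
\begin{equation}
  \Phi(M,D,U,Y)=(A,B),
  \qquad A=M^{-1}DU,\quad B^{\T}=U^{-1}Y.
  \label{eq:chart}
\end{equation}
It sends $(I,\Astar,I,\Bstar^{\T})$ to $\thetastar$.

\begin{lemma}[The Jacobian is a monomial]
\label{lem:jacobian}
The map $\Phi$ is injective on $\{t_1\cdots t_k\ne0\}$, and
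\[
  \Jac\Phi=\prod_{i=1}^k|t_i|^{d+k-2i}=\prod_{i=1}^k|t_i|^{p_i-1}.
\]
\end{lemma}

\begin{proof}
Put $L=M^{-1}$. For $i>j$ we have $L_{ij}=-M_{ij}-\sum_{j<l<i}L_{il}M_{lj}$. Ordering entries by $i-j$ shows that the bijection $M\mapsto L$ of $\mathcal L$ has Jacobian one. Next, $A=LDU$ reads
\[
  A_{ij}=\sum_{l<\min(i,j)}L_{il}t_lU_{lj}+
  \begin{cases}
    t_i,&i=j,\\
    L_{ij}t_j,&i>j,\\
    t_iU_{ij},&i<j.
  \end{cases}
\]
Order the positions by $\min(i,j)$, with the diagonal position first in each group. Each equation then introduces one new variable, namely $t_i$, $L_{ij}$ or $U_{ij}$, with coefficient $1$, $t_j$ or $t_i$. So $A$ determines $(L,D,U)$ when the pivots are nonzero. Moreover, the Jacobian matrix is triangular, and $t_l$ occurs $(d-l)+(k-l)$ times on its diagonal. Finally, $A$ does not involve $Y$, and $Y\mapsto U^{-1}Y$ is linear with determinant one.
\end{proof}

Let $\mathcal G$ be the finite group of maps $(A,B)\mapsto(P_1AP_2,BP_2)$, where $P_1$ and $P_2$ are permutation matrices fixing each of the first $r$ indices. Since $P_1\cstar=\cstar$, such a map multiplies $AB^{\T}-\cstar$ on the left by $P_1$. Thus $\mathcal G$ preserves both $\Kmat$ and Lebesgue measure. Write $\mathcal O$ for the set of $(M,D,U,Y)$ with $t_1,\dots,t_r>0$.

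\begin{lemma}[Pivoting covers a neighbourhood]
\label{lem:cover}
There is a compact set $\mathcal C\subset\mathcal O$ such that $\bigcup_{g\in\mathcal G}g\Phi(\mathcal C)$ contains a neighbourhood of $\thetastar$.
\end{lemma}

\begin{proof}
One step of Gaussian elimination, with pivot $t\neq0$ and multipliers $z/t$ and $x/t$, is
\[
  \begin{bmatrix}t&x^{\T}\\z&S\end{bmatrix}
  =\begin{bmatrix}1&0\\z/t&I\end{bmatrix}
   \begin{bmatrix}t&0\\0&S-zx^{\T}/t\end{bmatrix}
   \begin{bmatrix}1&x^{\T}/t\\0&I\end{bmatrix}.
\]
For $\Astar$, the first $r$ steps have pivots $\sqrt{\sigma_i}$ and zero multipliers, and they leave a zero block. By continuity, for $A$ near $\Astar$ these steps have pivots $t_i\in[\frac12\sqrt{\sigma_i},2\sqrt{\sigma_i}]$, while the multipliers and the entries of the remaining block have modulus at most $1$.

Before each later step, swap rows and columns to bring an entry of largest modulus in the remaining block to the pivot position. The new multipliers have modulus at most $1$, and the largest modulus in the remaining block at most doubles. If that block is zero, set all further pivots and multipliers to zero. The swaps involve only indices greater than $r$, and they merely reorder the earlier multipliers.

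We obtain $P_1AP_2=LDU$ with $L\in\mathcal L$, all entries of $L$ and $U$ in $[-1,1]$, and $|t_i|\le2^k$ for $i>r$. For $(A,B)$ near $\thetastar$, the matrices $M=L^{-1}$ and $Y=U(BP_2)^{\T}$ are then uniformly bounded as well. Hence $(P_1AP_2,BP_2)=\Phi(M,D,U,Y)$ with $(M,D,U,Y)$ in a fixed compact subset of $\mathcal O$.
\end{proof}

\subsection{Separation of the loss}

\begin{proposition}[Separated normal form]
\label{prop:normal-form}
There are smooth coordinates identifying $\mathcal O$ with $\R^{2dk}$, consisting of
\[
  u\in\R^{r(2d-r)},\qquad (t_i,y_i)\in\R\times\R^{a}\quad(r<i\le k),
\]
and remaining variables $v$, with the following property. If $\Psi$ denotes $\Phi$ in these coordinates, then $\Psi(0)=\thetastar$, and on every cube $W_b$,
\begin{equation}
  \Kmat\circ\Psi\asymp F:=\|u\|^2+\sum_{i=r+1}^kt_i^2\|y_i\|^2,
  \qquad
  \Jac\Psi\asymp J:=\prod_{i=r+1}^k|t_i|^{p_i-1}.
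  \label{eq:normal-form}
\end{equation}
\end{proposition}

\begin{proof}
Consider the residual $R=M(AB^{\T}-\cstar)=DY-M\cstar$. Reading $t_iY_{ij}$ as zero for $i>k$, its entries are
\[
  R_{ij}=
  \begin{cases}
    t_iY_{ij}-\sigma_i\ind_{\{i=j\}},& i\le r,\ j\ge i,\\
    t_iY_{ij}-\sigma_jM_{ij},& j\le r,\ i>j,\\
    t_iY_{ij},& i,j>r.
  \end{cases}
\]
Use $R_{ij}$ as a coordinate in place of $Y_{ij}$ in the first case, and in place of $M_{ij}$ in the second. Each of these entries is affine in the variable it replaces, with nonzero slope $t_i$ or $-\sigma_j$, and contains no other replaced variable. There are $d^2-a^2=r(2d-r)$ of them, and they form $u$. Put $y_i=(Y_{ij})_{j>r}$ for $r<i\le k$. Let $v$ consist of $\log(t_i/\sqrt{\sigma_i})$ for $i\le r$ and the free entries of $M,U,Y$ not yet used.

This defines a diffeomorphism $\mathcal O\to\R^{2dk}$ sending $(I,\Astar,I,\Bstar^{\T})$ to $0$. By Lemma~\ref{lem:jacobian}, $\Jac\Psi$ is $J$ times a positive continuous function. Also $\|R\|^2=F$ exactly, and $M$ and $M^{-1}$ are bounded on each cube, so $\Kmat\circ\Psi=\|M^{-1}R\|^2\asymp F$.
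\end{proof}

Each pair $(t_i,y_i)$ leads to the same elementary integral.

\begin{lemma}[Contribution of one pivot]
\label{lem:pivot}
For integers $p,a\ge1$ and any fixed $b>0$,
\[
  \int_{-b}^{b}\int_{[-b,b]^a}|t|^{p-1}e^{-\tau t^2\|y\|^2}\dd y\dd t
  \asymp
  \begin{cases}
    \tau^{-\min(a,p)/2},&p\ne a,\\
    \tau^{-a/2}\log\tau,&p=a.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Put $\eps=\tau^{-1/2}$. For $t\ne0$, the integral over one coordinate of $y$ lies between $2e^{-1}\min(b,\eps/|t|)$ and $2\min(b,\eps/|t|)$. The whole integral is therefore comparable to
\[
  \int_0^b t^{p-1}\min(1,\eps/t)^a\dd t
  =\frac{\eps^p}{p}+\eps^a\int_\eps^bt^{p-a-1}\dd t .
\]
This has order $\eps^p$ if $p<a$, order $\eps^a$ if $p>a$, and order $\eps^a\log(1/\eps)$ if $p=a$.
\end{proof}

\subsection{Exact coefficient and multiplicity}

\begin{theorem}[Canonical rank-$r$ LLC; \citealp{VaradarajanEtAl2026}]
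\label{thm:main}
Suppose that $0\le r\le k\le d$ and that Assumption~\ref{ass:id} holds. At the pair \eqref{eq:canonical}, the loss $K$ has LLC and multiplicity
\begin{align}
  \lambda_r&=\frac{r(2d-r)}2+\frac{(d-r)(k-r)-\lfloor(k-r)^2/4\rfloor}{2}
  \label{eq:lambda}\\
  &=\frac{d^2}2-\frac{(2d-k-r)^2}8+\frac18\ind_{\{k-r\text{ odd}\}},
  \label{eq:lambda-compact}\\
  m_r&=1+\ind_{\{k-r\text{ odd}\}}.
  \label{eq:m}
\end{align}
Moreover, $Z_{\mathcal N}(\tau)\asymp\tau^{-\lambda_r}(\log\tau)^{m_r-1}$ for every sufficiently small open neighbourhood $\mathcal N$ of $\thetastar$.
\end{theorem}

\begin{proof}
Let $I_b(\tau)=\int_{W_b}e^{-\tau F}J$. By Fubini's theorem, this is the product of a constant from $v$, a Gaussian integral of order $\tau^{-r(2d-r)/2}$ from $u$, and the integrals of Lemma~\ref{lem:pivot} with $p=p_{r+1},\dots,p_k$. So for every $b>0$,
\begin{equation}
  I_b(\tau)\asymp\tau^{-\lambda}(\log\tau)^{m-1},
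  \qquad
  2\lambda=r(2d-r)+\sum_{i=r+1}^k\min(a,p_i),
  \label{eq:cube}
\end{equation}
where $m-1$ is the number of indices $i>r$ with $p_i=a$.

Let $\mathcal N$ be small enough that \eqref{eq:comparison} holds on it and that Lemma~\ref{lem:cover} covers it. Choose $\delta$ small and $b$ large, so that
\begin{equation}
  \Psi(W_\delta)\subset\mathcal N\subset\bigcup_{g\in\mathcal G}g\Psi(W_b).
  \label{eq:sandwich}
\end{equation}
The smooth map $\Psi$ is injective off a null set, so the change of variables formula applies on both cubes. Since $\mathcal G$ is finite and preserves $\Kmat$ and Lebesgue measure, \eqref{eq:comparison} and \eqref{eq:normal-form} give constants $c,c'>0$ with
\[
  c\,I_\delta(c'\tau)\le Z_{\mathcal N}(\tau)\le c'\,I_b(c\tau).
\]
Both sides have the order in \eqref{eq:cube}. Hence $\lambda$ is the LLC and $m$ is its multiplicity.

For $i=r+1,\dots,k$, the differences $p_i-a$ are
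\[
  s-1,\ s-3,\ \dots,\ 3-s,\ 1-s .
\]
The negative terms add up to $-\lfloor s^2/4\rfloor$, so the sum in \eqref{eq:cube} is $as-\lfloor s^2/4\rfloor$. Zero occurs once if $s$ is odd and does not occur if $s$ is even. This proves \eqref{eq:lambda} and \eqref{eq:m}. Substituting $r(2d-r)=d^2-a^2$ and $4\lfloor s^2/4\rfloor=s^2-\ind_{\{s\text{ odd}\}}$ gives \eqref{eq:lambda-compact}, since $2a-s=2d-k-r$.
\end{proof}

The other two LLC statements of \citet{VaradarajanEtAl2026}, their Corollary~1 and Theorem~1, follow.

\begin{corollary}[Gauge orbit and full-rank teacher]
\label{cor:gauge}
The values $(\lambda_r,m_r)$ also hold at $(\Astar\xi,\Bstar\xi^{-\T})$ for each $\xi\in\GL(k)$. If $r=k$, every factorization of $\cstar$ has LLC $(2dk-k^2)/2$ and multiplicity one.
\end{corollary}

\begin{proof}
The linear isomorphism $(A,B)\mapsto(A\xi,B\xi^{-\T})$ preserves $K$ and carries smooth positive densities to smooth positive densities, so it transports the estimate for $Z_{\mathcal N}$. If $r=k$ and $AB^{\T}=\cstar$, then $A$ and $\Astar$ have the same $k$-dimensional column space. Thus $A=\Astar\xi$ with $\xi$ invertible, which forces $B=\Bstar\xi^{-\T}$.
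\end{proof}

The proof also explains the parity condition. The term $t_i^2\|y_i\|^2$ can be made small through the pivot $t_i$, at a cost of $p_i/2$ in the exponent, or through the row $y_i$, at a cost of $a/2$. The row is cheaper for the first half of the surplus pivots, and the pivot is cheaper for the second half. When $s$ is odd the two costs agree at the middle pivot, and the logarithm is the integral of $\dd t/t$ over that one variable.

\section{Limitations and Future Work}

As in the original theorem, identifiability of the composite is a hypothesis that has to be checked for a given encoder. We treat the balanced factorization and its gauge orbit. The coefficients of $\Kmat$ at the other factorizations are given by \citet[Theorem~A$'$]{Treisman2026}. We do not evaluate the leading constant of the partition function, which \citet{Tian2026} does for $\Kmat$ with zero target and a Gaussian density. It would be interesting to know whether unordered pivots also simplify products of three or more matrices.

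\appendix
\section{Proof details for the existence of the limit}
\label{app:limit}

A reader who accepts that the LLC of an analytic loss is well defined does not need this appendix. Here we show by dominated convergence that $\tau^{\lambda_r}(\log\tau)^{1-m_r}Z_{\mathcal N}(\tau)$ converges. The two-sided estimate in Theorem~\ref{thm:main}, whose proof did not use convergence, then makes the limit positive.

Recall that a set is semialgebraic if membership in it is decided by the signs of finitely many polynomials. By the Tarski--Seidenberg theorem, the image of such a set under a rational map with no poles on it is again semialgebraic \citep[Section~2.2]{BochnakEtAl1998}. We let $\mathcal N$ be any sufficiently small open semialgebraic neighbourhood of $\thetastar$, for instance a ball or a linear image of one.

\subsection{Reduction to one chart}

The map $\Psi$ is polynomial in $u$ and the $(t_i,y_i)$ when $v$ is fixed. It is rational in all variables if $t_1,\dots,t_r$ are used in place of their logarithms, so $\Psi(W_b)$ is semialgebraic. By \eqref{eq:sandwich}, we can therefore partition $\mathcal N$ into finitely many semialgebraic sets $\mathcal N_g\subset g\Psi(W_b)$. The contribution of $\mathcal N_g$ to $Z_{\mathcal N}(\tau)$ is
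\begin{equation}
  \int_{W_b}\bigl(\ind_{\mathcal N_g}\,\varphi\,e^{-\tau K}\bigr)(g\Psi(w))\;\rho(w)\,J(w)\dd w,
  \label{eq:piece}
\end{equation}
where $\Jac\Psi=\rho J$ with $\rho$ continuous. The integrand is at most a constant times $e^{-c\tau F}J$ for some $c>0$.

\subsection{Rescaling and domination}

Put $\eps=\tau^{-1/2}$. Leave $v$ unchanged and substitute $u=\eps u'$. This extracts the factor $\eps^{r(2d-r)}$ and leaves the majorant $e^{-c\|u'\|^2}$. Treat each pair $(t,y)=(t_i,y_i)$, with $p=p_i$, as follows.
\begin{itemize}
\item If $p>a$, substitute $y=\eps y'$ and extract $\eps^a$. The majorant $|t|^{p-1}e^{-ct^2\|y'\|^2}$ is integrable on $[-b,b]\times\R^a$, since its integral in $y'$ is a multiple of $|t|^{p-a-1}$.
\item If $p<a$, substitute $t=\eps t'$ and extract $\eps^p$. The majorant $|t'|^{p-1}e^{-c(t')^2\|y\|^2}$ is integrable on $\R\times[-b,b]^a$, since its integral in $t'$ is a multiple of $\|y\|^{-p}$.
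\item If $p=a$, the ranges $|t|\le\eps$ and $|t|\ge1$ contribute $O(\eps^a)$ to this factor of the majorant, by the proof of Lemma~\ref{lem:pivot}. They lack the logarithm and can be discarded. On the rest, substitute $t=\pm\eps^\beta$ and $y=\eps^{1-\beta}y'$ with $0<\beta<1$. Then $|t|^{a-1}\dd t\dd y=\eps^a\log(1/\eps)\dd\beta\dd y'$. Extract $\eps^a\log(1/\eps)$, which leaves the integrable majorant $e^{-c\|y'\|^2}$.
\end{itemize}
The extracted factors multiply to a constant times $\tau^{-\lambda_r}(\log\tau)^{m_r-1}$. The product of the majorants is integrable and does not depend on $\eps$.

\subsection{Pointwise convergence}

Fix the new variables, and let $w_\eps$ be the corresponding point in the old ones. It converges as $\eps\to0$, and so do $g\Psi(w_\eps)$, $\rho(w_\eps)$ and the matrix $M=M_\eps$, whose limit we call $M_0$. The nonzero entries of the residual $R$ are entries of $u$ or of some $t_iy_i$, so $R=\eps R'$ with $R'$ independent of $\eps$. If $P_1$ is the row permutation in $g$, the composite at $g\Psi(w_\eps)$ is $\cstar+\eps P_1M_\eps^{-1}R'$. By \eqref{eq:taylor},
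\[
  \tau K(g\Psi(w_\eps))\longrightarrow\tfrac12\mathcal Q\bigl(P_1M_0^{-1}R'\bigr).
\]
Every polynomial in the entries of $w_\eps$ or $g\Psi(w_\eps)$ is a finite linear combination of real powers of $\eps$, and so has constant sign for small $\eps$. The indicators of $w_\eps\in W_b$ and $g\Psi(w_\eps)\in\mathcal N_g$ are therefore eventually constant. Since $\varphi$ is continuous on the closure of $\mathcal N$, the rescaled integrand in \eqref{eq:piece} converges pointwise. Dominated convergence and summation over $g\in\mathcal G$ give the limit.

\end{document}
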